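# On the Gibbs sampler for an arbitrary prior: one diffusion limit for all sweep orders

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Gibbs sampler for the marginal law of $n$ exchangeable observations, directed by an arbitrary fixed prior on a Polish space. The coordinates are visited in sweeps, whose order may change from sweep to sweep but does not depend on the state. The initial sample is generated by any prior absolutely continuous with respect to the given one. As $n\to\infty$, the associated measure-valued process converges to a continuous reversible Markov process whose semigroup depends only on the prior, read along an explicit clock which depends only on the scan. The law of the whole sample is approximated in total variation. Relative to the random scan, the clock runs at speed $3/2$ for back-and-forth sweeps, $e-1$ for reshuffled sweeps and $2$ for the systematic scan, and no choice of sweeps exceeds $2$. The limit is the neutral diffusion for the Dirichlet process, and can be constant in time for degenerate priors. The results extend to exchangeable arrays with finitely many values.

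**Keywords and phrases:** Gibbs sampler, systematic scan, exchangeability, Fleming–Viot process, Hoeffding decomposition, Bayesian nonparametrics.

**Contents**

1. Introduction
2. A Gibbs sampler based process for arbitrary priors and sweeps
3. Comparison of scans
4. Exchangeable arrays

Appendix: Background on the limiting process

## 1. Introduction

Bayesian prediction provides a mechanism of evolution: remove one member of a sample, and replace it by a draw from the predictive distribution given the others. Let $E$ be a Polish space, $\mathcal P(E)$ the space of probability measures on $E$ with the weak topology, and $\Pi$ a prior on $\mathcal P(E)$. The mechanism is then a Gibbs update for
$$\mathcal M_n=\int P^{\otimes n}\,\Pi(dP).$$
For the Dirichlet process, $\mathcal M_n$ is the urn law of Blackwell and MacQueen [3], and the update is a step of a Moran model. Favaro, Ruggiero and Walker [8] choose the updated coordinate uniformly at random and attach a posterior draw to each state. They obtain the neutral diffusion model on the time scale $n^2$.

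Two ingredients of that construction are special. The first is the prior, and Walker, Hatjispyros and Nicoleris [24, Section 5.2] had already asked for analogous processes beyond the Dirichlet case. Related diffusions were obtained for the two-parameter Poisson–Dirichlet law by Petrov [20], and for the normalized inverse-Gaussian prior by Ruggiero, Walker and Favaro [22]. Finite-dimensional examples appear in Ascolani, Manildo and Zanella [2] and Gnedin [13]. Féray and Rivera-Lopez [11] unify many limits of this kind under a commutation relation. These results use explicit predictive rules or algebraic structure, and remove a uniformly chosen individual.

The second ingredient is this random scan. Gibbs samplers are usually run in sweeps, which in general destroys reversibility. In our setting the systematic scan also has a meaning of its own: it draws each new observation from the predictive distribution given the last $n-1$. Comparing scans is an old problem; see Diaconis [5]. Exact answers exist for Gaussian targets, where a factor of about two is seen in examples (Roberts and Sahu [21]). For general targets the scan can change mixing times by polynomial factors in either direction (He et al. [14]), and the available comparisons depend on the dimension (Chlebicka, Łatuszyński and Miasojedow [4], Gaitonde and Mossel [12]).

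Here we remove both restrictions, and show that the effects of the prior and of the scan separate exactly. The prior determines a reversible Markov semigroup. The scan determines a clock, by the following rule:

*Time is measured so that the ages of the $n$ current observations always add up to one.*

Read along its clock, every sampler made of sweeps converges to the same process. After $n^2t$ updates the clock shows $vt+o(1)$, with the following speeds for every prior.

| Scan | Speed $v$ |
|---|---|
| random scan | $1$ |
| sweeps in alternating directions | $3/2$ |
| sweeps in independent uniform orders | $e-1$ |
| systematic scan | $2$ |

No choice of sweeps has speed above $2$. Throughout, the prior is fixed as $n\to\infty$, the scan does not depend on the state, and the initial sample comes from a prior absolutely continuous with respect to $\Pi$. Unlike [8], we make no claim about arbitrary initial states. The limit is constant in time when, for instance, $\Pi$ is a point mass. The Appendix shows that it is nontrivial for the usual discrete nonparametric priors.

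The main step is Lemma 2.1. With a constant independent of $n$ and $\Pi$, it bounds the sampling variance of a statistic by the norm lost in one sweep. This takes the place of any regularity of the predictive distributions. We also use the decomposition of Hoeffding [16] and Efron and Stein [6], the regular part of a quadratic form (Simon [23]), and the forward-backward martingales of Lyons and Zheng [18]. The clock is in the spirit of effective population sizes for overlapping generations (Hill [15]).

Section 2 proves the limit theorems, Section 3 compares scans, and Section 4 treats arrays.

## 2. A Gibbs sampler based process for arbitrary priors and sweeps

Let $P\sim\Pi$ and, given $P$, let $X_1,X_2,\dots$ be independent with law $P$. Norms and inner products are those of $L^2$, and a function $G$ on $\mathcal P(E)$ is identified with $G(P)$. Let $H_n$ be the space of square integrable functions of $X_1,\dots,X_n$, and $J_n$ the conditional expectation given these variables. Since $P$ is a function of the whole sequence, $J_nG\to G$ in $L^q$ for $G\in L^q(\Pi)$, $q=1,2$.

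For fixed $n\ge2$, let $K_i$ be the conditional expectation given $(X_a)_{a\le n,\,a\ne i}$. On $H_n$ this is the transition operator of the Gibbs update of coordinate $i$.

Let $E_a$ integrate $X_a$ against $P$, and put $\Delta_a=I-E_a$. These are commuting orthogonal projections. Every $u\in H_n$ is the orthogonal sum of its Hoeffding components
$$u_S=\prod_{a\in S}\Delta_a\prod_{a\le n,\ a\notin S}E_a\,u,\qquad S\subset\{1,\dots,n\}.$$
Write $\bar u=u_\emptyset=\mathbb E[u\mid P]$, and define
$$V(u)=\|u-\bar u\|^2,\qquad \nabla u(P,x)=\sum_{a=1}^n\big(\mathbb E[u\mid P,X_a=x]-\bar u(P)\big).$$
We regard $\nabla u$ as an element of $L^2(\Pi(dP)P(dx))$. Orthogonality of the components gives
$$V(u)\le\sum_a\|\Delta_au\|^2,\qquad \|\nabla u\|^2\le nV(u). \tag{2.1}$$

We begin with the estimate on which the rest depends.

**Lemma 2.1.** *There is an absolute constant $C$ with the following property. For every prior, every $n\geq 2$, every ordering $i_1,\dots,i_n$ of the coordinates and every $f\in H_n$, the functions $f_j=K_{i_j}\cdots K_{i_1}f$ satisfy*
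$$V(f_j)\le C\big(\|f\|^2-\|f_n\|^2\big),\qquad j=1,\dots,n.$$

*Proof.* **Step 1: reduction to $p=n-1$ variables.** By exchangeability we may take the order $n,n-1,\dots,1$. For $0\le m\le p$, the function $f^{(m)}=K_{m+1}\cdots K_nf$ does not involve the index $m+1$. Let $w_m\in H_p$ be obtained from it by lowering the indices above $m+1$ by one. This preserves the norm and $V$.

We have $f^{(m-1)}=K_mE_mf^{(m)}$, and $E_mf^{(m)}$ involves neither $m$ nor $m+1$. After relabelling this reads
$$w_{m-1}=J_pE_mw_m=(I-D_m)w_m,\qquad D_a:=J_p\Delta_a|_{H_p}.$$
For $g,g'\in H_p$ we have $\langle D_ag,g'\rangle=\langle\Delta_ag,\Delta_ag'\rangle$ and $\|D_ag\|\le\|\Delta_ag\|$. In particular $0\le D_a\le I$. Put
$$\delta_m=\|\Delta_mw_m\|,\qquad \eta=\|w_p\|^2-\|w_0\|^2\le\|f\|^2-\|f_n\|^2.$$
Since $\|w_m\|^2-\|w_{m-1}\|^2=2\delta_m^2-\|D_mw_m\|^2\ge\delta_m^2$, we get $\sum_m\delta_m^2\le\eta$. It remains to show that $V(w_m)\le C\eta$ for all $m$.

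**Step 2: a truncated energy.** Let $S_m$ be the average over permutations of the first $m$ indices, with $S_0=I$. Put $N_m=\sum_{a\le m}\Delta_a$, and define on $H_p$
$$B_m=\tfrac1{10}\sum_{a\le m}D_a,\qquad R_m=(I+B_m)^{-1},\qquad \Theta_m=I-R_m=B_mR_m .$$
All these operators commute with $S_m$. Set
$$q_m(g)=\langle g,\Theta_mg\rangle=\|\Theta_mg\|^2+\tfrac1{10}\|N_m^{1/2}R_mg\|^2, \tag{2.2}$$
and let
$$\ell_m=q_m(S_mw_m),\qquad z_m=(S_{m-1}-S_m)w_m,\qquad \gamma_m=q_m(z_m)^{1/2}.$$
Note that $\ell_0=0$.

Fix $m\ge1$ and drop the subscript from $N,B,R,\Theta,z,\gamma,\delta$. Let $h=S_{m-1}w_m$ and $s=S_mw_m$, so that $h=s+z$ and $q_m(h)=\ell_m+\gamma^2$. As $S_{m-1}$ commutes with $\Delta_m$, we have $\|\Delta_mh\|\le\delta$. We claim that
$$\|\Delta_m\Theta h\|\le\delta+2\gamma. \tag{2.3}$$

Let $\psi=\Theta s$. Both $\psi$ and $Rs$ are symmetric in the first $m$ indices, so
$$\langle\Delta_m\psi,Rs\rangle=\tfrac{10}m\langle\psi,BRs\rangle=\tfrac{10}m\|\psi\|^2.$$
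Since $s=\psi+Rs$, we may define $\Gamma\ge0$ by
$$\Gamma^2=\langle\Delta_m\psi,s\rangle=\|\Delta_m\psi\|^2+\tfrac{10}m\|\psi\|^2 .$$
The spectrum of $N$ lies in $\{0,\dots,m\}$, and the range of $\Delta_m$ is orthogonal to $\ker N$. Let negative powers of $N$ vanish on $\ker N$. By symmetry again,
$$\|N^{-1/2}\Delta_m\psi\|^2=\frac1m\sum_{a\le m}\langle\psi,N^{-1}\Delta_a\psi\rangle\le\frac{\|\psi\|^2}m .$$
Writing $z=\Theta z+Rz$, and using (2.2) and the Cauchy–Schwarz inequality, we find
$$|\langle\Delta_m\psi,z\rangle|\le\|\Delta_m\psi\|\,\|\Theta z\|+m^{-1/2}\|\psi\|\,\|N^{1/2}Rz\|\le\Gamma\gamma .$$
Hence $\Gamma^2=\langle\Delta_m\psi,h-z\rangle\le\Gamma(\delta+\gamma)$. Now (2.3) follows from $\|\Delta_m\Theta h\|\le\Gamma+\|\Theta z\|$.

**Step 3: comparison of $\ell_{m-1}$ and $\ell_m$.** For any $h',g\in H_p$ and any $j$, expanding $q_j(h'-(I+B_j)g)\ge0$ gives
$$q_j(h')\ge2\langle B_jg,h'\rangle-\langle B_jg,g\rangle-\|B_jg\|^2, \tag{2.4}$$
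with equality for $g=R_jh'$.

Take $g=Rh$ and $\beta=\|\Delta_mg\|$. By (2.3), $\beta\le2(\delta+\gamma)$. Also
$$S_{m-1}w_{m-1}=h-D_mh,\qquad B_{m-1}g=\Theta h-\tfrac1{10}D_mg.$$
Apply (2.4) with $j=m-1$ and $h'=h-D_mh$, and subtract the equality for $j=m$ and $h'=h$. Using $h-\Theta h=g$, we obtain
$$\ell_{m-1}-q_m(h)\ge-\tfrac1{10}\beta^2-\tfrac1{100}\|D_mg\|^2-2\big\langle\Theta h-\tfrac1{10}D_mg,\,D_mh\big\rangle .$$
The last inner product is at most $(\delta+2\gamma+\beta/10)\delta$. Therefore
$$\ell_{m-1}-\ell_m\ge0.56\,\gamma^2-5.28\,\gamma\delta-2.84\,\delta^2\ge\tfrac14\gamma^2-26\,\delta^2 .$$
Summing over $m$ yields
$$\ell_p+\tfrac14\sum_m\gamma_m^2\le26\,\eta. \tag{2.5}$$

**Step 4: conclusion.** An element of $\ker N_m$ involves none of the first $m$ indices, so it is fixed by $S_m$. Thus $B_m\ge1/10$ on its invariant subspace $H_p\cap\ker S_m$, which gives $\|z_m\|^2\le11\gamma_m^2$. Moreover
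$$\|S_mw_m\|^2+\|z_m\|^2=\|S_{m-1}w_m\|^2\ge\|S_{m-1}w_{m-1}\|^2.$$
Summing, we get $\|w_p-S_pw_p\|^2\le\eta+11\sum_m\gamma_m^2$. By (2.5),
$$q_p(w_p)\le\ell_p+\|w_p-S_pw_p\|^2\le C\eta.$$
So, by (2.2), the function $g=R_pw_p$ satisfies
$$\|w_p-g\|^2+\sum_a\|\Delta_ag\|^2\le C\eta.$$
Finally $\|w_m\|\le\|w_p\|$ and $w_p-w_m=\sum_{a>m}D_aw_a$, whence
$$\|w_p-w_m\|^2\le2\langle w_p,w_p-w_m\rangle\le2\|w_p-g\|\,\|w_p-w_m\|+2\sum_a\|\Delta_ag\|\,\delta_a .$$
It follows that $\|w_p-w_m\|^2\le C\eta$, and so $\|w_m-g\|^2\le C\eta$. Since $V(g)\le C\eta$ by (2.1), the lemma is proved. □

We now define the clock. A *sweep scan* is a deterministic sequence $i_1,i_2,\dots$ such that each block $i_{jn+1},\dots,i_{(j+1)n}$, $j\ge0$, is an ordering of $\{1,\dots,n\}$. Random orders chosen independently of the sampler are covered by conditioning. Start from $\tau_0=0$ and the ages $y^0_a=1/n$. At step $k$, put
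$$c_k=\frac{y^{k-1}_{i_k}}{n-1},\qquad \tau_k=\tau_{k-1}+c_k,\qquad y^k_{i_k}=0,\qquad y^k_a=y^{k-1}_a+c_k\quad(a\ne i_k). \tag{2.6}$$
The ages always add up to one.

Consider a sweep which starts from ages $y$ and visits $\sigma(1),\dots,\sigma(n)$. The time $d_j$ elapsed in its first $j$ steps satisfies $(n-1)(d_j-d_{j-1})=y_{\sigma(j)}+d_{j-1}$. Hence
$$d_n=\frac1{n-1}\sum_{j=1}^ny_{\sigma(j)}\Big(\frac n{n-1}\Big)^{n-j}\in\Big[\frac1{n-1},\frac e{n-1}\Big]. \tag{2.7}$$
Every age is reset in every sweep, so
$$y_a^k\le12/n,\qquad c_k=O(n^{-2}),\qquad l-k\le n^2(\tau_l-\tau_k)+2n\quad(k\le l). \tag{2.8}$$

Our test functions are $U$-statistics weighted by age. Let $h$ be a bounded symmetric function of $r$ observations, and $e_r$ the elementary symmetric polynomial of degree $r$. For a probability vector $y$, write $y^S=\prod_{a\in S}y_a$ and
$$\phi_y=\frac1{e_r(y)}\sum_{|S|=r}y^S\,h\big((X_a)_{a\in S}\big).$$

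**Lemma 2.2.** *Suppose that $\max_a y_a\le12/n$. Let $y'$ result from $y$ by the update (2.6) of coordinate $i$, with $c=y_i/(n-1)$. For large $n$ we have $\|\phi_y-\bar h\|=O(n^{-1/2})$, and every $u\in H_n$ not involving $X_i$ satisfies*
$$\langle u,\phi_{y'}-\phi_y\rangle=c\,\langle\nabla u,\nabla h\rangle+O(n^{-2})\,V(u)^{1/2}.$$
*The constants depend only on $h$.*

*Proof.* The Hoeffding component $h_S$ of $h((X_a)_{a\in S'})$ is the same for all $S'\supset S$ of size $r$. Thus
$$\phi_y=\sum_{|S|\le r}p_y(S)h_S,\qquad p_y(S)=y^S\,\frac{e_{r-|S|}((y_a)_{a\notin S})}{e_r(y)}.$$
Here $p_y(\emptyset)=1$ and $h_{\{a\}}=\nabla h(P,X_a)/r$.

For $|S|\le r$, the power sum $\sum_{a\notin S}y_a^j$ is $1+O(1/n)$ if $j=1$, and $O(1/n)$ if $2\le j\le r$. If $i\notin S$, each such sum changes by $O(n^{-2})$ on passing to $y'$. By Newton's identities, the ratio in $p_y(S)$ equals $r!/(r-|S|)!+O(1/n)$, and changes by $O(n^{-2})$ if $i\notin S$.

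Consequently $p_y(S)=O(n^{-|S|})$, which gives the first claim by orthogonality. For $i\notin S$ we also obtain
$$p_{y'}(S)-p_y(S)=\begin{cases}rc+O(n^{-3}),&|S|=1,\\ O(n^{-|S|-1}),&|S|\ge2.\end{cases}$$
The components with $i\in S$ are orthogonal to $u$. The remaining components of $\phi_{y'}-\phi_y$ add up to $c\sum_{a\ne i}\nabla h(P,X_a)$ plus a remainder. This remainder has conditional mean zero given $P$, and squared norm $O(n^{-4})$. The second claim follows. □

The limit is defined as follows. Let $\mathcal G$ be the closure in $L^2(\Pi)\times L^2(\Pi(dP)P(dx))$ of the linear space of pairs $(\bar u,\nabla u)$, with $u\in\bigcup_nH_n$. Bounded symmetric $u$ give the same closure, by (2.1) and because symmetrizing $u$ does not change the pair. Put
$$\mathcal E(F)=\min\{\|W\|^2:(F,W)\in\mathcal G\}. \tag{2.9}$$
As shown in the Appendix, this is a closed, densely defined quadratic form on $L^2(\Pi)$. Let $A\ge0$ be its self-adjoint operator, and $T_t=e^{-tA}$. For $F$ in the domain $\mathcal D(A)$, the minimizer $W_F$ in (2.9) satisfies
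$$\langle\nabla u,W_F\rangle=\langle u,AF\rangle,\qquad u\in H_n. \tag{2.10}$$

For a sweep scan let $K_{k,l}=K_{i_l}\cdots K_{i_{k+1}}$. For the random scan let $K_{k,l}=(n^{-1}\sum_iK_i)^{l-k}$, and define $\tau_k=k/(n(n-1))$. In both cases $K_{k,l}$ carries the density of the sampler with respect to $\mathcal M_n$ from step $k$ to step $l$.

Denote the sampler by $X^{(n)}(k)$. For a probability density $G\in L^1(\Pi)$, put $\mathcal M_n^G=\int P^{\otimes n}G(P)\Pi(dP)$. Its density with respect to $\mathcal M_n$ is $J_nG$.

**Theorem 2.3.** *Let $\Pi$ be any prior, $G\in L^2(\Pi)$ and $t_0<\infty$. Then*
$$\sup\big\|K_{k,l}J_nG-J_nT_{\tau_l-\tau_k}G\big\|\longrightarrow0\qquad(n\to\infty), \tag{2.11}$$
*where the supremum is over all sweep scans and the random scan, and over $k\le l$ with $\tau_l\le t_0$. The semigroup $T_t$ is Markov. If $G\in L^1(\Pi)$ is a probability density and $X^{(n)}(0)\sim\mathcal M_n^G$, then, with the same uniformity,*
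$$\big\|\mathrm{Law}(X^{(n)}(l))-\mathcal M_n^{T_{\tau_l}G}\big\|_{TV}\longrightarrow0 .$$

*Proof.* Consider first a sweep scan. Take $u_l\in H_n$ with $\|u_l\|\le1$, and put $u_{j-1}=K_{i_j}u_j$ for $k<j\le l$. All estimates below are uniform in the scan, $k$, $l$ and $u_l$.

By (2.7), at most $nt_0$ complete sweeps lie between $k$ and $l$. Their losses of squared norm add up to at most one. Apply Lemma 2.1 to each of them, and use $V\le1$ at the at most $2n$ remaining steps. The Cauchy–Schwarz inequality gives
$$\sum_{j=k+1}^lV(u_{j-1})^{1/2}\le2n+n\sqrt{Cnt_0}=O(n^{3/2}). \tag{2.12}$$
By (2.1) and (2.8), it follows that $\sum_jc_j\|\nabla u_{j-1}\|\le C_0$, where $C_0$ depends only on $t_0$.

Fix $h$ as in Lemma 2.2, and write $\phi_j=\phi_{y^j}$. Neither $\phi_j$ nor $u_{j-1}$ involves coordinate $i_j$. Hence
$$\begin{aligned}\langle u_j,\phi_j\rangle-\langle u_{j-1},\phi_{j-1}\rangle&=\langle u_{j-1},\phi_j-\phi_{j-1}\rangle\\&=c_j\langle\nabla u_{j-1},\nabla h\rangle+O(n^{-2})V(u_{j-1})^{1/2}.\end{aligned} \tag{2.13}$$
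Let $F\in\mathcal D(A)$ and $k\le k'\le l'\le l$. Summing (2.13), and using (2.10) and (2.12), we obtain
$$\Big|\langle u_{l'}-u_{k'},F\rangle-\sum_{j=k'+1}^{l'}c_j\langle u_{j-1},AF\rangle\Big|\le2\|F-\bar h\|+C_0\|W_F-\nabla h\|+O(n^{-1/2}).$$
Since $(F,W_F)\in\mathcal G$, the choice of $h$ makes the first two terms on the right arbitrarily small. So the left side tends to zero uniformly.

Let $t=\tau_l-\tau_k$. For $0\le s\le t$, put $u(s)=u_j$, where $j\le l$ is the largest index with $\tau_j-\tau_k\le s$. As $c_j=O(n^{-2})$, we have shown that for each fixed $F\in\mathcal D(A)$,
$$\langle u(b)-u(a),F\rangle=\int_a^b\langle u(s),AF\rangle\,ds+o(1),\qquad 0\le a\le b\le t, \tag{2.14}$$
and also that $\langle u(0)-u_k,F\rangle=o(1)$.

Suppose that $G\in\mathcal D(A^2)$, and write $G_s=T_sG$. Fix $\varepsilon>0$. Let $a\le t$ be a multiple of $\varepsilon$, and $b=\min(a+\varepsilon,t)$. By (2.14) with $F=G_a$,
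$$\begin{aligned}\langle u(b),G_b\rangle-\langle u(a),G_a\rangle={}&\langle u(b),G_b-G_a+(b-a)AG_a\rangle\\&+\int_a^b\langle u(s)-u(b),AG_a\rangle\,ds+o(1).\end{aligned}$$
By Taylor's formula, and by (2.14) with $F=AG_a$, the right side is at most $\varepsilon^2\|A^2G\|+o(1)$ in absolute value. Only finitely many functions $F$ have been used. Sum over $a$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives
$$\langle u_l,\,J_nT_tG-K_{k,l}J_nG\rangle=\langle u_l,G_t\rangle-\langle u_k,G\rangle=o(1).$$
Taking the supremum over $u_l$ proves (2.11) for $G\in\mathcal D(A^2)$. All operators in (2.11) are contractions, so it extends to $L^2(\Pi)$.

For the random scan, both functions in (2.11) are symmetric, so we may take $u_l$ symmetric. Put $v_j=K_nu_j$ and $u_{j-1}=n^{-1}\sum_iK_iu_j=S_nv_j$. Symmetrization multiplies the squared norm of the Hoeffding part of order $q$ of $v_j$ by $1-q/n$. Hence
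$$V(v_j)\le n\big(\|u_j\|^2-\|u_{j-1}\|^2\big),$$
and (2.12) holds with $v_j$ in place of $u_{j-1}$.

Let $y$ and $y'$ be uniform on $\{1,\dots,n\}$ and $\{1,\dots,n-1\}$ respectively. Since $S_n\phi_{y'}=\phi_y$,
$$\langle u_j-u_{j-1},\phi_y\rangle=\langle v_j,\phi_{y'}-\phi_y\rangle .$$
Lemma 2.2 applies with $c=1/(n(n-1))$, and replaces (2.13). As $\bar v_j=\bar u_{j-1}$, the rest of the argument is unchanged.

By (2.11), $T_t$ preserves positivity and constants. Being symmetric, it extends to a contraction of $L^1(\Pi)$. The last assertion follows from (2.11) with $k=0$, on approximating $G$ in $L^1$ by bounded densities. □

We turn to the measure-valued processes. Let $Z_n(k)$ be the empirical measure of $X^{(n)}(k)$. Let $Q_n(k)$ be a random measure whose law, given the trajectory of the sampler, is the posterior $\Pi(\cdot\mid X^{(n)}(k))$. The conditional dependence between different $k$ is arbitrary. For the Dirichlet process and the random scan, this includes the process of [8].

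**Theorem 2.4.** *Let $\Pi$ be any prior and $G\in L^1(\Pi)$ a probability density. There is a Markov process $Y$ in $\mathcal P(E)$ with continuous paths, initial law $G\Pi$ and $\Pi$-symmetric semigroup $T_t$.*

*For each $n$, take any sweep scan or the random scan, and let $X^{(n)}(0)\sim\mathcal M_n^G$. Let $k_n(t)$ be nonnegative integers, nondecreasing and right-continuous in $t$, such that $\tau_{k_n(t)}\to t$ locally uniformly. Then*
$$Z_n(k_n(\cdot))\Rightarrow Y\quad\text{and}\quad Q_n(k_n(\cdot))\Rightarrow Y\qquad\text{in }D_{\mathcal P(E)}[0,\infty).$$

One can always take $k_n(t)=\max\{k:\tau_k\le t\}$.

*Proof.* Suppose that $f_n\in H_n$ and $f_n\to F(P)$ in $L^2$. By Theorem 2.3, $K_{k_n(s),k_n(t)}f_n\to T_{t-s}F$ for $s\le t$, and likewise $K_{0,k_n(t)}f_n\to T_tF$. Also, the empirical measure of $X_1,\dots,X_n$ tends to $P$ almost surely. By induction, for bounded $G$, bounded continuous $F_j$ and $t_1\le\dots\le t_m$,
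$$\mathbb E\prod_{j=1}^mF_j\big(Z_n(k_n(t_j))\big)\to\int F_m\,T_{t_m-t_{m-1}}\big(\cdots T_{t_2-t_1}(F_1\,T_{t_1}G)\big)\,d\Pi. \tag{2.15}$$
This extends to $G\in L^1(\Pi)$ by approximation. It identifies every limit point as a Markov process with semigroup $T_t$.

The initial densities $J_nG$ are uniformly integrable, so it suffices to prove tightness for $G=1$. Condition on the scan, so that each pair of consecutive states is exchangeable. Let $\phi=n^{-1}\sum_ag(X_a)$ with $|g|\le1$, and $\zeta_j=\phi-K_{i_j}\phi$. The value of $K_{i_j}\phi$ is not changed by step $j$, and therefore
$$\phi(X^{(n)}(j))-\phi(X^{(n)}(j-1))=\zeta_j(X^{(n)}(j))-\zeta_j(X^{(n)}(j-1)). \tag{2.16}$$
The first terms on the right are martingale differences, and the second terms are martingale differences in reversed time. Both are bounded by $2/n$. Burkholder's inequality gives
$$\mathbb E\big|\phi(X^{(n)}(l))-\phi(X^{(n)}(k))\big|^4\le C\,(l-k)^2/n^4 .$$
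By Kolmogorov's criterion, the linear interpolation of $\phi(X^{(n)}(k))$ in the time $k/n^2$ is tight in $C[0,\infty)$. By the last bound in (2.8), which also holds for the random scan, $\phi(X^{(n)}(k_n(\cdot)))$ is asymptotically equicontinuous in probability.

Let $P_0=\mathbb EP$. Since $\|\zeta_j\|^2\le n^{-2}\int g^2dP_0$, Doob's inequality and (2.16) give
$$\mathbb E\max_{k\le n^2t}Z_n(k)(B)^2\le C(1+t)P_0(B)$$
for every Borel set $B$. Choose compact sets $L_j$ with $P_0(L_j^c)\le\varepsilon8^{-j}$. With probability at least $1-C(1+t)\varepsilon$, up to step $n^2t$ the process stays in the compact set
$$\{\mu:\mu(L_j^c)\le2^{-j}\text{ for all }j\ge1\}.$$

The weak topology is generated by countably many bounded continuous functions $g$. The two estimates thus give tightness with continuous limit points (Ethier and Kurtz [7, Chapter 3]). Together with (2.15), this proves the existence of $Y$ and the convergence of $Z_n$.

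Finally, for $G=1$, the pair $(Q_n(k),X^{(n)}(k))$ has the law of $(P,(X_1,\dots,X_n))$. By Hoeffding's inequality, the integrals of $g$ against $Q_n(k)$ and $Z_n(k)$ differ by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$. A union bound over $O(n^2)$ steps shows that the two processes are uniformly close in probability. Uniform integrability transfers this to general $G$. □

## 3. Comparison of scans

By Section 2, scans can be compared through the recursion (2.6), in which the prior does not appear.

**Proposition 3.1.** *Every sweep scan satisfies*
$$\frac{\lfloor k/n\rfloor}{n-1}\le\tau_k\le\frac{2k}{n(n-1)} .$$
*Moreover $\tau_{\lfloor n^2t\rfloor}\to vt$ locally uniformly, where:*

1. *$v=2$ if all sweeps have the same order;*
2. *$v=3/2$ if each sweep reverses the preceding one;*
3. *$v=e-1$ if the orders are independent and uniform, the convergence then being in probability.*

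*Proof.* The lower bound follows from (2.7). By (2.6),
$$\sum_a(y_a^k)^2-\sum_a(y_a^{k-1})^2=2c_k-n(n-1)c_k^2 .$$
The uniform vector $y^0$ minimizes the sum of squares, so $n(n-1)\sum_{j\le k}c_j^2\le2\tau_k$. Since $\tau_k^2\le k\sum_{j\le k}c_j^2$, the upper bound follows.

In terms of the birth times $b_a=\tau-y_a$, updating coordinate $i$ sets both $b_i$ and $\tau$ equal to $(1+\sum_{a\ne i}b_a)/(n-1)$. This map does not increase distances in the supremum norm. Changing the initial ages by $O(1/n)$ therefore changes every $\tau_k$ by $O(1/n)$. So it is enough to exhibit a periodic solution in cases 1 and 2.

For the order $1,\dots,n$, the initial ages $y_a=2(n-a)/(n(n-1))$ give $c_k=2/(n(n-1))$ for all $k$.

For alternating directions, put
$$d_j=\frac{3j(j-1)}{n(n-1)(2n-1)},\qquad y_{\sigma(j)}=d_n-d_{n+1-j}.$$
These ages add up to one, and satisfy $(n-1)(d_j-d_{j-1})=y_{\sigma(j)}+d_{j-1}$. The reversed sweep then meets the same ages in the same order. Thus every sweep lasts $d_n=3/(2n-1)$.

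In case 3, (2.7) shows that the duration of a sweep is $O(1/n)$, with conditional mean $n^{-1}\{(n/(n-1))^n-1\}$ given the preceding sweeps. By Doob's inequality, the fluctuations over $O(n)$ sweeps are of order $n^{-1/2}$. □

**Corollary 3.2.** *Let $\Pi$ be any prior, $G\in L^1(\Pi)$ a probability density and $X^{(n)}(0)\sim\mathcal M_n^G$. Use one of the three scans above, or the random scan with $v=1$. Then $Q_n(\lfloor n^2\,\cdot\rfloor)\Rightarrow Y(v\,\cdot)$, and*
$$\big\|\mathrm{Law}(X^{(n)}(\lfloor n^2t\rfloor))-\mathcal M_n\big\|_{TV}\to\varrho(vt),\qquad\varrho(t)=\tfrac12\|T_tG-1\|_{L^1(\Pi)} .$$
*If $\varrho(t)=\varepsilon$ has a unique solution $t_\varepsilon$, and $t_\varepsilon>0$, the number of updates needed to come within distance $\varepsilon$ of $\mathcal M_n$ is asymptotic to $n^2t_\varepsilon/v$.*

*Proof.* Apply Theorem 2.4 with $k_n(t)=\lfloor n^2t/v\rfloor$, and Theorem 2.3 together with $J_nT_tG\to T_tG$ in $L^1$. For random orders, condition on them and pass to subsequences along which the clock converges almost surely. The last assertion holds because $\varrho$ is continuous, and both $\varrho$ and the distance to stationarity are nonincreasing. □

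In this sense the systematic scan is exactly twice as fast as the random scan. By Theorem 2.3 and the upper bound in Proposition 3.1, no sequence of sweep scans has a smaller limiting distance to stationarity after $\lfloor n^2t\rfloor$ updates.

## 4. Exchangeable arrays

Let $X=(X_{\mathbf a})$ be an array with values in a finite set, indexed by the tuples of at most $d$ distinct positive integers. Assume that its law is invariant under relabelling of the integers. Exchangeable random graphs, partitions and orders are examples. The Gibbs update of index $i$ redraws the array on $\{1,\dots,n\}$ given its restriction to the other $n-1$ indices.

By the Aldous–Hoover theorem (Kallenberg [17, Theorem 7.22]), we may write
$$X_{(a_1,\dots,a_j)}=\Psi_j\big((\xi_{\{a_i:\,i\in I\}})_{I\subset\{1,\dots,j\}}\big).$$
Here the $\Psi_j$ are measurable, and the $\xi_S$ are independent uniform variables indexed by finite sets.

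Let $P\in[0,1]^{\mathbb N}$ list the conditional probabilities of all finite patterns given $\xi_\emptyset$, and let $\Pi$ be its law. Let $Z_n$ list the frequencies of these patterns in the array on $\{1,\dots,n\}$, with zero for patterns of size above $n$. Let $H_n$ consist of the functions of this finite array, and let $\mathcal M_n^G$ be its law after reweighting by $G(P)$. Put $\bar u=\mathbb E[u\mid\xi_\emptyset]$, which is a function of $P$, and
$$\nabla u(\xi_\emptyset,x)=\sum_{a\le n}\big(\mathbb E[u\mid\xi_\emptyset,\xi_{\{a\}}=x]-\bar u\big).$$
Define $T_t$ through (2.9).

**Theorem 4.1.** *For every such array, Theorems 2.3 and 2.4 and Corollary 3.2 hold with the same clocks. The statements about paths are understood for $Z_n$, in the state space $[0,1]^{\mathbb N}$.*

*Proof.* Let $E_a$ integrate out all $\xi_S$ with $a\in S$, and say that $u$ does not involve $a$ if $E_au=u$. The proofs of Lemmas 2.1 and 2.2 and of Theorem 2.3 use only the following properties.

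- The $E_a$ are commuting orthogonal projections, $E_1\cdots E_nu=\bar u$ on $H_n$, and $K_aE_a=K_a$.
- Permutations of $\{1,\dots,n\}$ act unitarily, preserve $H_n$, and permute the $E_a$ and the $K_a$.
- A permutation fixes every function involving none of the indices that it moves.
- $J_nG\to G$ for $G\in L^2(\Pi)$.

The first three are immediate from the representation. A pattern frequency is a statistic $\phi_y$ with uniform $y$, so the first claim of Lemma 2.2 gives $Z_n\to P$ in probability. This implies the fourth property, and also (2.15).

The frequency of a pattern of size $r$ changes by at most $r/n$ in one update. Hence (2.16) and the fourth moment bound apply to it. The state space is compact, so tightness follows. □

## Appendix: Background on the limiting process

For bounded $u$, the function $\bar u(P)=\int u\,dP^{\otimes n}$ is a polynomial on $\mathcal P(E)$, and $\nabla u$ is its centred derivative. Thus $\|\nabla u\|^2$ is its Fleming–Viot energy under $\Pi$. This energy need not be closable, and (2.9) is its regular part in the sense of Simon [23]. Feng and Sun [9] used the same relaxation for the two-parameter Dirichlet process; see also [10] on closability in that case.

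Let $\mathcal G_0=\{W:(0,W)\in\mathcal G\}$. The minimizer $W_F$ in (2.9) is the unique $W\perp\mathcal G_0$ with $(F,W)\in\mathcal G$. Hence $F\mapsto W_F$ is a closed linear operator. It is densely defined, because $\mathbb E[J_nG\mid P]\to G$ for every $G\in L^2(\Pi)$. So $\mathcal E$ is a closed, densely defined form. Since $\nabla u-W_{\bar u}\in\mathcal G_0$, for $F\in\mathcal D(A)$ we have
$$\langle\nabla u,W_F\rangle=\langle W_{\bar u},W_F\rangle=\langle\bar u,AF\rangle,$$
which is (2.10).

For the Dirichlet process, $\mathcal E/2$ is the Dirichlet form of the neutral diffusion model (Overbeck, Röckner and Schmuland [19]). Thus $Y(t)$ is that model at time $2t$. The next result shows that relaxation loses no energy for a class which includes the Pitman–Yor and normalized generalized gamma priors. The argument by one-dimensional sections follows Albeverio and Röckner [1].

**Proposition A.1.** *Let $(s_j)$ be a Poisson process on $(0,\infty)$ with positive continuous intensity $\rho$, infinitely many points and finite sum $M$. Its law may be reweighted by a probability density depending on $M$. Let $\Pi$ be the law of $P=M^{-1}\sum_js_j\delta_{x_j}$, where the $x_j$ are independent draws from a nonatomic law, independent of $(s_j)$. Then $\mathcal E(\bar u)=\|\nabla u\|^2$ for all $u\in\bigcup_nH_n$. In particular $A\ne0$.*

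*Proof.* We show that $\mathcal G_0=\{0\}$. Let $(\bar u_j,\nabla u_j)\to(0,W)$, with each $u_j$ bounded.

On the event $X_1\ne X_2$, condition on $X_1$, $X_2$, $M$ and the restriction of $P$ to the complement of $\{X_1,X_2\}$. This fixes $b=P\{X_1,X_2\}$. By the Mecke formula, $q=P\{X_1\}$ has conditional density proportional to
$$q(b-q)\,\rho(Mq)\,\rho(M(b-q)),$$
which is positive and continuous on $(0,b)$. Along this segment,
$$\frac{d}{dq}\bar u_j=\nabla u_j(P,X_1)-\nabla u_j(P,X_2).$$

Pass to a subsequence. On almost every segment, $\bar u_j$ tends to $0$ and its derivative tends to $W(P,X_1)-W(P,X_2)$, both in $L^2_{\rm loc}(0,b)$. The latter limit must therefore vanish. So $W(P,\cdot)$ is constant $P$-almost everywhere, and being centred it is zero. □
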